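# Risk Neutral Density Estimation from American Options in Local Volatility Models with Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the recovery of the risk neutral density (RND) from out-of-the-money American options, with strikes ranging over the half-line and maturities ranging up to a fixed horizon. The local volatility is an unknown, smooth and nondegenerate function of time and price. The asset has either no jumps or compound Poisson jumps with a known law from a fat-tailed class. We prove that the early exercise premium is a strict contraction of the European price surface in a weighted supremum norm. The interest and dividend rates are nonnegative constants, and neither they nor the horizon need to be small. For noisy quotes whose errors shrink with a bound on the price level, we obtain a finite-sample confidence band and an estimator converging at the rate $(\log n/n)^{s/(2s+7)}$, where the noninteger $s>3$ is the smoothness of the volatility. This is the minimax rate for the RND at the horizon, for American and European quotes alike.

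**Keywords:** Risk neutral density, American options, de-Americanization, fat tails, inverse problem, minimax rate.

## 1 Introduction

The risk neutral density (RND) is the main tool for reading market expectations from option prices. For European options, it is the rescaled second derivative of the price with respect to the strike (Breeden & Litzenberger (1978)). Carrasco & Tsafack (2022) use the linearity of European prices to estimate it by functional regression. Among the questions they leave open are fat tails and American options. The second matters because listed options on single stocks and on most futures are American. Their prices solve optimal stopping problems and depend on the whole dynamics of the asset.

Three approaches have been followed. The first brackets the American price between functionals of the RND (Melick & Thomas (1997)). These brackets do not shrink as data accumulate. In the same model-free spirit, the preprint arXiv:2612.43699 characterizes the price distributions compatible with given quotes in discrete time.

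The second approach, called de-Americanization, subtracts an estimated early exercise premium and treats the result as a European price (Tian (2011)). Burkovska et al. (2018) point out that the version used in industry has no theoretical guarantee, and they exhibit large errors.

The third approach calibrates a local volatility, by least squares (Achdou et al. (2004)) or by short-time expansions (De Marco & Henry-Labordère (2017)). The closest published results on exact recovery concern perpetual options and time-homogeneous diffusions (Alfonsi & Jourdain (2009), Ekström & Hobson (2011)).

These works do not say how much information on the RND is lost through early exercise. The contribution of this paper is to show that, in smooth local volatility models with no jumps or with known fat-tailed jumps, the loss is at most a constant factor. We prove that the premium is a strict contraction of the European surface, so that American and European surfaces are Lipschitz equivalent. We then derive the exact minimax rate for the RND, including its logarithmic factor. Unlike Carrasco & Tsafack (2022), we use quotes of all maturities up to the horizon.

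The proof applies the exercise rule of one model in another model. The resulting price change is written as the change in value of a portfolio of European options. This portfolio holds an amount $\pi_*$ of the option with the same strike and maturity, where $\pi_*$ is the probability of no early exercise given that the asset ends at the strike. We show that $\pi_*$ is bounded away from zero and that the rest of the portfolio is spread over earlier maturities.

Several ideas are borrowed. The comparison of two models by Itô's formula is that of El Karoui et al. (1998). Expressing a volatility exposure through European options is the vega decomposition of Dupire (2009). Level curves are used to study exercise boundaries by De Angelis & Stabile (2019). Confidence sets based on local sums of residuals appear in Davies et al. (2009).

Section 2 presents the model and the estimator. Section 3 states the results and Section 4 concludes. The proofs are in the Appendix.

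## 2 Estimation of the risk neutral density

### 2.1 Option pricing formulas

Fix a horizon $\bar T$, an interest rate $r\ge0$ and a dividend rate $q\ge0$. Futures options correspond to $q=r$. Let $S_0=1$. Under the risk neutral measure, $X=\log S$ has generator
$$\mathcal L\phi=a(t,x)D\phi+\beta\phi_x+\nu\star\phi-\bar\nu\phi,\qquad D=\partial_{xx}-\partial_x. \tag{1}$$
Here $2a$ is the local variance, $\nu$ is the jump density, and
$$\nu\star\phi(x)=\int\phi(x+y)\nu(y)dy,\qquad \bar\nu=\int\nu,\qquad \beta=r-q-\int(e^y-1)\nu(y)dy.$$
Ordinary convolution is written $*$. We denote by $|\cdot|_s$ the parabolic Hölder norm of order $s$, in which a time derivative counts twice. Fix $M\ge2$, $\alpha>1/2$ and a noninteger $s>3$.

**A1.** The function $a$ belongs to $\mathcal A=\{a:\mathbb R^2\to\mathbb R:\ a\ge1/M,\ |a|_s\le M\}$.

**A2.** Either $\nu=0$, or $\nu>0$ and
$$\nu*\nu\le M\nu,\qquad \nu(y+z)\le Me^{M|z|}\nu(y),\qquad \int e^{y/2+\alpha|y|}\nu(y)dy<\infty .$$

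Assumption A2 holds, for suitable $M$ and $\alpha$, when $\nu$ is comparable to $e^{-\alpha_+y^+-\alpha_-y^-}(1+|y|)^{-\alpha_0}$ with $\alpha_+>1$, $\alpha_->0$ and $\alpha_0>1$. The RND then has power tails, up to logarithms. Gaussian and exactly double exponential jump sizes are not covered.

For a log-strike $k$, let $Z_k(S)=(e^k-S)^+$ if $k\le0$ and $Z_k(S)=(S-e^k)^+$ if $k>0$. The normalized European and American prices are
$$E(T,k)=e^{-k/2}\,\mathbb E[e^{-rT}Z_k(S_T)],\qquad A(T,k)=e^{-k/2}\sup_{\zeta\le T}\mathbb E[e^{-r\zeta}Z_k(S_\zeta)], \tag{2}$$
where $\zeta$ ranges over stopping times. The RND $f_T$ is the density of $S_T$. Subscripts indicate the model.

For two models, put $u=E_2-E_1$. Put-call parity and the Breeden–Litzenberger formula give
$$S^{3/2}(f_{2,T}-f_{1,T})(S)=e^{rT}(u_{kk}-u/4)(T,\log S). \tag{3}$$
We therefore measure errors in the RND by $\|f\|_*=\sup_{S>0}S^{3/2}|f(S)|$.

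### 2.2 European prices as the solution of a fixed point equation

Let $\Pi=A-E$ be the early exercise premium. For given $\nu$, the surface $E$ determines $a$ by the forward equation (Dupire (1994), Andersen & Andreasen (2000)). It therefore determines $\Pi$, and recovering the RND from American prices amounts to solving
$$E=A-\Pi(E). \tag{4}$$
Let $\iota=1$ if $\nu\ne0$ and $\iota=0$ otherwise. We study (4) in the norm
$$\|\phi\|_\lambda=\sup_{0<t\le\bar T,\ x\in\mathbb R}\frac{e^{-\lambda t}|\phi(t,x)|}{w(t,x)},\qquad w(t,x)=t^{-1/4}e^{-\theta x^2/t}+\iota\,t^{1/4}, \tag{5}$$
where $\theta>0$ is small. Different values of $\lambda$ give equivalent norms.

### 2.3 The estimator

Suppose $r$, $q$ and $\nu$ are known. We observe
$$Y_i=A(T_i,k_i)+\sigma(T_i,k_i)\varepsilon_i,\qquad \sigma(t,k)=\sigma_0t^{3/4}w(t,k)e^{-\alpha|k|}, \tag{6}$$
for $i=1,\dots,n$, with $\sigma_0$ known.

Let $h=1/\lceil(n/\log n)^{1/(2s+7)}\rceil$ and $t_l=2^{-l}\bar T$ for $l\ge0$. Cut each strip $(t_l/2,t_l]\times\mathbb R$ into cells of duration $h^2t_l/2$ and width $h\sqrt{t_l}$. Let $n_I$ be the number of observations in cell $I$. For $\delta\in[1/n,1)$, define
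$$\widehat{\mathcal A}=\Big\{a\in\mathcal A:\ \Big|\sum_{(T_i,k_i)\in I}\frac{Y_i-A_a(T_i,k_i)}{\sigma(T_i,k_i)}\Big|\le\sqrt{2n_I\log(2n/\delta)}\ \text{ for all }I\Big\}. \tag{7}$$
The estimator $\hat f_T$ is the RND of any element of $\widehat{\mathcal A}$, or of $a=1$ if this set is empty. It is an arbitrage-free density by construction. The confidence band is the pointwise range of $f_{a,T}$ over $a\in\widehat{\mathcal A}$.

## 3 Properties of the estimator

### 3.1 Stability

The following is our main result.

**Proposition 1.** *Fix $\nu$ satisfying A2. For every sufficiently small $\theta>0$, there are $\lambda>0$ and $\rho<1$ such that, for all $a_1,a_2\in\mathcal A$,*
$$\|\Pi_2-\Pi_1\|_\lambda\le\rho\,\|E_2-E_1\|_\lambda<\infty. \tag{8}$$
*Consequently,*
$$(1-\rho)\|E_2-E_1\|_\lambda\le\|A_2-A_1\|_\lambda\le(1+\rho)\|E_2-E_1\|_\lambda. \tag{9}$$

**Remarks.**

1. The two models need not be close, and $r$, $q$ and $\bar T$ need not be small.
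2. Inequality (8) is an error bound for de-Americanization with a local volatility. Subtracting the premium of any trial model $a'\in\mathcal A$ from exact quotes gives $\|(A-\Pi_{a'})-E\|_\lambda\le\rho\|E_{a'}-E\|_\lambda$. Repeating this step converges geometrically, provided each iterate is the European surface of a model in $\mathcal A$.

For identification alone, the jump density need not be known.

**Corollary 1.** *For given $r$ and $q$, among pairs $(a,\nu)$ satisfying A1 and A2, the surface $A$ on $(0,\bar T]\times\mathbb R$ determines $\nu$ almost everywhere, $a$ on $(0,\bar T]\times\mathbb R$, and $f_T$ for every $T\le\bar T$.*

### 3.2 Convergence rate and confidence band

Fix a sufficiently small $\theta$. We impose the following condition on the data.

**A3.** The triples $(T_i,k_i,\varepsilon_i)$ are i.i.d. The pair $(T_i,k_i)$ has a density $g(t,k)\ge g_0e^{-2\alpha|k|}$ on $(0,\bar T]\times\mathbb R$, with $g_0>0$. For all real $z$, $\mathbb E[e^{z\varepsilon_i}\mid T_i,k_i]\le e^{z^2/2}$.

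Lemma 1 below shows that $A\le C\sigma$. Hence A3 allows errors proportional to the price. On compact sets of strikes and positive maturities it also allows homoskedastic errors.

**Proposition 2.** *Under A1–A3, for every $n\ge2$, the band covers all the densities $f_T$, $T\le\bar T$, with probability at least $1-\delta$. For each $T\in(0,\bar T]$ there is a constant $C$ such that, with probability at least $1-1/n$,*
$$\sup_{a_1,a_2\in\widehat{\mathcal A}}\|f_{2,T}-f_{1,T}\|_*\le C\Big(\frac{\log n}{n}\Big)^{s/(2s+7)}.$$
*The same bound thus holds for $\|\hat f_T-f_T\|_*$ with probability at least $1-\delta-1/n$, uniformly over $a\in\mathcal A$.*

### 3.3 Optimality

**Proposition 3.** *Assume A1–A3. Suppose also that $g(t,k)\le g_1e^{-2\alpha|k|}$ and that $\varepsilon_i$ is standard normal and independent of $(T_i,k_i)$. Then, for some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde f}\ \sup_{a\in\mathcal A}\ \mathbb P_a\Big(\|\tilde f-f_{\bar T}\|_*\ge c\,(\log n/n)^{s/(2s+7)}\Big)>0,$$
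*where the infimum is over all estimators. This bound and Proposition 2 remain true when $A$ is replaced by $E$ in (6) and (7).*

**Remark.** The exponent is that of estimating two derivatives of a function of smoothness $s+2$ in parabolic dimension three. Early exercise changes neither the exponent nor the logarithmic factor.

## 4 Conclusion

In smooth local volatility models with no jumps or with known fat-tailed jumps, the surface of out-of-the-money American options is as informative about the RND as the European surface, up to constants. The reason is that the early exercise premium is a contraction.

Three questions remain open here.

1. **Computation:** the set (7) is defined by nonconvex constraints, and we do not analyze an algorithm for it.
2. **Unknown jumps:** they are identified, but our rates require $\nu$ to be known.
3. **Stochastic volatility:** our argument uses the fact that the exercise boundary is a curve.

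## Appendix: Proofs

Constants $c,C>0$ and $\gamma\in(0,1/2]$ may change from line to line. They are uniform over $\mathcal A$, strikes and maturities, as are the constants in $\lesssim$. In Lemmas 1–3 they do not depend on $\theta$. Put $L(t)=\log(2e\bar T/t)$.

Let $p^c(t',z;t,x)$ be the transition density of the diffusion with generator $aD+\beta\partial_x$. We use three standard facts.

- The density $p^c$ has two-sided Gaussian bounds. If the diffusion is killed outside a bounded interval, its density is bounded below at interior points when $t-t'$ is bounded below (Aronson (1968)).
- Interior Hölder and Schauder estimates hold (Lieberman (1996)). In particular, $\sqrt{t-t'}\,|p^c_x|$ has a Gaussian upper bound.
- Let $Q_\ell$ be a rectangle with half-sides $\ell^2$ in time and $\ell\lesssim1$ in space. Suppose $\phi$ is continuous on $Q_{2\ell}$, vanishes for $x\le b(t)$, and solves $\pm\phi_t=a\phi_{xx}+m\phi_x+R$ on $\mathcal C=\{x>b(t)\}$. If $|m|+|b'|\lesssim1/\ell$, then
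$$\ell\sup_{Q_\ell\cap\mathcal C}|\phi_x|+\ell^2\Big(\ell^{-3}\!\int_{Q_\ell\cap\mathcal C}(\phi_{xx}^4+\phi_t^4)\Big)^{1/4}\lesssim\operatorname*{osc}_{Q_{2\ell}}\phi+\ell^2\sup_{Q_{2\ell}\cap\mathcal C}|R|, \tag{10}$$
and $\phi_x$ is continuous up to the boundary. This is the local $W^{2,1}_4$ estimate (Lieberman (1996), Chapter VII), after rescaling and replacing $x$ by $x-b(t)$.

Taking the asset as numeraire turns $-X$ into a model of the form (1), with $a(t,-x)$, $e^{-y}\nu(-y)$, and $r$ and $q$ interchanged. Assumptions A1 and A2 are preserved, with a larger $M$. The normalized call at $k$ becomes the normalized put at $-k$, and $w$ is even in $x$. It therefore suffices to treat puts with $k\le0$.

### A.1 The density of the log-price

**Lemma 1.** *The density $p(t,x)$ of $X_t$ and the prices satisfy:*

*(i) $t^{-1/2}e^{-Cx^2/t}+t\nu\lesssim p\lesssim t^{-1/2}e^{-cx^2/t}+t\nu$, and $\nu*p\lesssim\nu$.*

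*(ii) $|p_x/p|\lesssim L(t)/\sqrt t+(1-\iota)|x|/t$. For $x\le0$, $p_x/p\ge c(1-\iota)|x|/t-C/\sqrt t$.*

*(iii) $0\le E\le A\lesssim e^{-\alpha|x|}(\sqrt t\,e^{-cx^2/t}+\iota t)$ at $(t,x)$.*

*Proof.* Conditioning on the last jump gives
$$p(t,x)=e^{-\bar\nu t}p^c(0,0;t,x)+\int_0^t\!\!\int e^{-\bar\nu(t-t')}(\nu*p)(t',z)\,p^c(t',z;t,x)\,dz\,dt'. \tag{11}$$
By A2, the convolution of $\nu$ with a centered Gaussian density of bounded variance is comparable to $\nu$. By induction, paths with $j\ge1$ jumps contribute at most $(Ct)^j\nu/j!$ to $p$. Paths with one jump contribute at least $ct\nu$. This proves (i). It also shows that the $x$-derivative of the integral in (11) is $O(\sqrt t\,\nu)$.

For (ii), apply the change of variable $z=\int_0^x(2a(t,x'))^{-1/2}dx'$ to the diffusion. The new process has unit variance and a drift $B$ with $B(t,0)$, $B_z$ and $B_{zz}$ bounded. Start it from $N(0,\epsilon)$ and let $P$ be its density. For a smooth function $\xi(t,z)$, the function $F=P_z-\xi P$ solves
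$$F_t-\tfrac12F_{zz}+(BF)_z+(B_z-\xi_z)F=-P\,\mathcal B[\xi],$$
where $\mathcal B[\xi]=\xi_t-\tfrac12\xi_{zz}-\xi\xi_z+(B\xi)_z+B_{zz}$. Take
$$\xi=-\frac{y}{t+\epsilon}-\Lambda'e^{\Lambda t},\qquad y=\sinh(\operatorname{arsinh}z+\Lambda t).$$
With $\langle y\rangle=\sqrt{1+y^2}$, we have $y_t=\Lambda\langle y\rangle$, $y_z=\langle y\rangle/\langle z\rangle$ and $0\le y_{zz}\le\sinh\Lambda t$. Hence, with $C$ independent of $\Lambda$,
$$\mathcal B[\xi]\le\frac{(C-\Lambda)\langle y\rangle+\sinh\Lambda t}{t+\epsilon}+\frac{y(1-y_z)}{(t+\epsilon)^2}-(\Lambda-C)\Lambda'e^{\Lambda t}+C.$$
The product $y(1-y_z)$ is positive only if $0<y<|z|\le\sinh\Lambda t$, and it is then at most $\sinh^3\Lambda t$. So $\mathcal B[\xi]\le0$ if $\Lambda$ and then $\Lambda'$ are large.

Since $F\ge0$ initially and $F$ vanishes at infinity, the maximum principle gives $F\ge0$. Let $\epsilon\to0$, and repeat the argument with $-z$. For $p^c=p^c(0,0;t,x)$ we obtain
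$$|p^c_x/p^c|\lesssim1+|x|/t,\qquad p^c_x/p^c\ge c|x|/t-C\quad\text{for }x\le0.$$
If $\nu\neq0$ and $|x|\ge C\sqrt t\,L(t)$, we also have $|p^c_x|\lesssim t\nu\lesssim p$. Together with (11), this proves (ii).

Finally, $e^{-(r-q)t}S_t$ is a martingale. By Jensen's inequality, for $k\le0$,
$$e^{-rT}\mathbb E(e^k-S_T)^+\le e^{k/2}A(T,k)\le\mathbb E(e^{k+2|r-q|T}-S_T)^+. \tag{12}$$
Now (iii) follows from (i) and A2. ∎

### A.2 The exercise boundary

Let $r>0$, fix $(T,k)$, and write $\tau=T-t\in(0,2\bar T]$. Let $e^kV(t,x)$ be the value of the American put when $X_t=x$. Define
$$U=V-1+e^{x-k},\qquad W=U_x-U,\qquad G=W_x=DV.$$
For small constants $c_0,c_1>0$, put
$$d(\tau)=c_0\sqrt{\tau L(\tau)},\qquad \Gamma=e^{-c_1(x-k)^2/\tau}+\tau\mathbf 1\{x\le k\text{ or }\iota=1\}.$$
The function $d$ is increasing.

**Lemma 2.** *The function $W$ is continuous for $t<T$, with $0\le W\le1$ and $G\ge0$. The exercise region is $\{x\le b(t)\}$, and*
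$$k-C\le b(t)\le k-d(\tau),\qquad |W-\mathbf 1_{x>k}|\lesssim\Gamma,\qquad |b'(t)|\lesssim L(\tau)/\sqrt\tau,$$
*where $b$ is locally Lipschitz.*

*Proof. Step 1: penalization.* Let $F=r-qe^{x-k}$, and let $U^\epsilon$ solve
$$(\partial_t+\mathcal L-r)U^\epsilon=\min(F,U^\epsilon/\epsilon),\qquad U^\epsilon(T,x)=(e^{x-k}-1)^+.$$
Comparison with zero gives $U^\epsilon\ge0$. For $V^\epsilon=U^\epsilon+1-e^{x-k}$, the quantity $(\partial_t+\mathcal L-r)V^\epsilon$ lies in $[-r,0]$ and vanishes where $U^\epsilon\ge\epsilon r$. Optional stopping gives $V\le V^\epsilon\le V+\epsilon r$. The interior $W^{2,1}_4$ bounds are uniform in $\epsilon$, so $W$ is continuous.

European pricing in a local volatility diffusion preserves convexity in $S$ (El Karoui et al. (1998)). Conditioning on the jumps extends this to (1). The function $V^\epsilon$ is the limit of the Picard iterations for
$$(\partial_t+\mathcal L-r-\epsilon^{-1})V^\epsilon=-\epsilon^{-1}\max(V^\epsilon,\,1-e^{x-k}+\epsilon F).$$
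It is therefore convex in $S$. Being bounded and nonnegative, it satisfies $G^\epsilon\ge0$ and $W^\epsilon\le1$.

Put $\chi=\mathbf 1\{U^\epsilon\ge\epsilon F\}$, $\kappa=(1-\chi)/\epsilon$ and $\mathcal N=\partial_t+\mathcal L-r-\kappa$. Differentiating the equation and dropping the superscript, we get
$$\mathcal NU=F\chi,\quad \mathcal NU_t=-a_tG,\quad \mathcal NU_x=-a_xG-qe^{x-k}\chi,\quad \mathcal NW=-a_xG-r\chi.$$
Since $G=W_x$, the last equation gives $W\ge0$. Hence $U_x\ge U\ge0$. These properties pass to the limit, so the exercise region $\{U=0\}$ is a half-line at each date.

*Step 2: location of the boundary.* Let $z=e^{x-k}$ and $z_*=\delta/(1+\delta)$. Define $\bar V=1-z$ for $z\le z_*$ and $\bar V=(1-z_*)(z/z_*)^{-\delta}$ otherwise. Then $|\bar V_x|\le\delta\bar V$ and $D\bar V\le2\delta\bar V$. By A2, $(\mathcal L-r)\bar V\le(C\delta-r)\bar V\le0$ for small $\delta$. Since $\bar V$ dominates the payoff, $V\le\bar V$. This gives $b\ge k-C$.

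For $x\le k$, put-call parity and the Gaussian lower bound give
$$U\ge c\sqrt\tau\,e^{-C(x-k)^2/\tau}-r\tau.$$
This is positive at $x=k-d(\tau)$ when $c_0$ is small and $\tau\le\tau_1$, for a fixed small $\tau_1$. For $\tau>\tau_1$, the holder may stop at $t+\tau_1$. Decreasing $c_0$ covers this case.

*Step 3: the bound on $W$.* In $\mathcal C=\{x>b(t)\}$,
$$(\partial_t+\mathcal L+a_x\partial_x-r)(1-W)=0. \tag{13}$$
Moreover $W=0$ outside $\mathcal C$ and $W(T,x)=\mathbf 1_{x>k}$. Let $X'$ start from $(t,x)$ with generator $\mathcal L+a_x\partial_x$. The Feynman–Kac formula gives
$$1-W\le\mathbb P(\inf_{[t,T]}X'\le k),\qquad W\le r\tau+\mathbb P(X'_T\ge k).$$
A jump has probability at most $\bar\nu\tau$, and the diffusion has Gaussian tails. The bound follows.

*Step 4: speed of the boundary.* Return to the penalized problem and fix $t_0$, with $\tau_0=T-t_0$. The function $\widetilde W=W+\epsilon r\in[0,2]$ satisfies $\mathcal N\widetilde W\le MG-r$. On $[t_0,T)$, define
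$$\Phi=\sqrt{\tau_0}\,e^{\Lambda\tau/\tau_0}\varphi(\widetilde W),\qquad \varphi(0)=0,\qquad \varphi'(z)=1+\log\frac{2+\eta}{z+\eta},\qquad \eta=\frac{r\tau_0}\Lambda.$$
The function $\varphi$ is concave and $\varphi'\ge1$. Therefore
$$\frac{\mathcal N\Phi}{\sqrt{\tau_0}\,e^{\Lambda\tau/\tau_0}}\le-\frac\Lambda{\tau_0}(\widetilde W+\eta)-\frac{aG^2}{\widetilde W+\eta}+M\varphi'(0)G\le-\Big(2\sqrt{\frac{a\Lambda}{\tau_0}}-M\varphi'(0)\Big)G.$$
Since $\varphi'(0)$ grows logarithmically in $\Lambda/\tau_0$, a large constant $\Lambda$ gives
$$\mathcal N\Phi\le-G,\qquad 0\le\Phi\lesssim\sqrt{\tau_0}\,L(\tau_0)(U_x+\epsilon r).$$

The equation and $G\ge0$ show that $U_t$ is bounded above, with $\limsup_{t\uparrow T}U_t\le0$ for $x\ne k$. Since $\mathcal NU_t\ge-MG$, the maximum principle gives $U_t\le M\Phi$.

For a lower bound, let $\mathcal N_0\phi=\mathcal N\phi-\nu\star\phi$. We have $|U_t|\lesssim1+G$ and $\int G\,dx\le1$, and $\nu$ is bounded by A2. Thus $|\nu\star U_t|\lesssim1$, and
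$$\mathcal N_0(\tau U_t+U)=(a-\tau a_t)G+\beta U_x-(r+\bar\nu+\kappa)U-\tau\,\nu\star U_t\le C(G+U_x+\tau_0).$$
Since $\mathcal N_0\le\mathcal N$ on nonnegative functions,
$$\mathcal N_0(\tau U_x+\tau_0\widetilde W)\le-U_x-r\tau_0+CG.$$
For suitable constants, $\tau U_t+U+C(\tau U_x+\tau_0\widetilde W)+C'\Phi$ is therefore a supersolution for $\mathcal N_0$. Its terminal value is nonnegative, because $|U_t|\le C_\epsilon\tau^{-1/2}$. So it is nonnegative.

Evaluating both bounds at $t_0$ and letting $\epsilon\to0$, we obtain
$$|U_t|\le U/\tau+CL(\tau)\tau^{-1/2}U_x\quad\text{in }\mathcal C.$$
By convexity, $U/U_x\le\min(1,x-b)$. The level curves $\{U=\eta\}$ have slope $-U_t/U_x$ and decrease to $b$ as $\eta\downarrow0$. Dominated convergence gives the bound on $b'$. ∎

### A.3 The probability of no early exercise

Let $k\le0$. Take $b$ from model 1, and let $\zeta$ be the first time that $X_t\le b(t)$. In this subsection $X$, $a$ and $p$ belong to model 2. Let $p^0$ be the density of $X_t$ on $\{\zeta>t\}$, and put
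$$\pi(t,x)=p^0(t,x)/p(t,x)=\mathbb P(\zeta>t\mid X_t=x).$$
This function is continuous for $0<t<T$ and vanishes outside $\mathcal C$. The forward equations for $p$ and $p^0$ give, in $\mathcal C$,
$$\pi_t=a\pi_{xx}+m\pi_x+R, \tag{14}$$
where
$$m=2a\frac{p_x}p+2a_x+a-\beta,\qquad R=J(1-\pi)-\frac{\nu*(p-p^0)}p,\qquad J=\frac{\nu*p}p.$$
The drift $m$ obeys the bounds of Lemma 1(ii), and $|R|\le J\lesssim\iota/t$.

Given $X_t=x$, read the path backward in time until its first jump. By Doob's transform, it is a diffusion $Y$ with generator $a\partial_{xx}+m\partial_x$, killed at rate $J$.

**Lemma 3.** *There is $\pi_*=\pi_*(T,k)\in[c,1]$ such that*
$$|\pi-\pi_*|+\min(t,\tau)|R|\lesssim\tau^\gamma\quad\text{whenever }|x-k|\le d(\tau)/2.$$

*Proof.* Start $Y$, without killing, from such a point $(t,x)$. Index it by $\tau'=T-t'\ge\tau$, and let $N$ be its martingale part. For $\delta\ge\tau$, consider the event
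$$\Omega_\delta=\{|N_{\tau'}|\le d(\tau')/16\text{ for all }\tau'\le\min(\delta,T)\}.$$
The exponential martingale inequality on dyadic intervals gives
$$\mathbb P(\Omega_\delta^c)\lesssim\sum_{j\ge0}e^{-cL(2^{-j}\delta)}\lesssim\delta^\gamma.$$
Below $k$, the drift is at least $-C/\sqrt{t'}$. Consider the last visit of $Y$ to $[\min(x,k),\infty)$. On $\Omega_\delta$, for $\delta$ small,
$$Y_{\tau'}\ge k-d(\tau)/2-d(\tau')/8-C\sqrt{\tau'}>k-d(\tau').$$
By Lemma 2,
$$\mathbb P(Y\text{ meets the exercise region at some }\tau'\le\delta)\lesssim\delta^\gamma. \tag{15}$$

Fix a small $\tau_0$. We show that $\pi$ has oscillation $O(\tau_0^\gamma)$ on $\mathcal D=\{\tau\le\tau_0,\ |x-k|\le d(\tau)/2\}$.

*Case 1: $T\le\tau_0^{1/4}$.* By (15), $Y$ meets the exercise region with probability $O(T^\gamma)$. It remains to consider exercise before the last jump.

Let $e(t)$ be the probability that the diffusion without jumps, started at $(0,0)$, is exercised by time $t$. Assumption A2 and the Cauchy–Schwarz inequality give $\nu*(p-p^0)\lesssim(e(t)^{1/2}+t)\nu$ up to time $t$. By the decomposition (11), the conditional probability of exercise before the last jump is at most a constant times
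$$(e(t)^{1/2}+t)\,t\nu(x)/p(t,x). \tag{16}$$
The same expression bounds $t\,\nu*(p-p^0)/p$.

If $t\le T/2$ or $|k|\ge d(T)$, then $b\le-d(T/2)$ on $[0,t]$. Hence $e(t)\lesssim T^{2\gamma}$, while $t\nu/p\lesssim1$. Otherwise $t>T/2$ and $|x|\le2d(T)$, so Lemma 1(i) gives $p\ge c$ if $c_0$ is small. In both situations (16) is $O(T^\gamma)$. Thus $1-\pi+t|R|\lesssim T^\gamma$ on $\mathcal D$.

*Case 2: $\nu=0$ and $m_0=|k|/T\ge\tau_0^{-1/8}$.* Use (15) with $\delta=\tau_0^{1/16}$. Below $k$, the drift is at least $cm_0-C/\sqrt{t'}$. To meet the exercise region at some $\tau'>\delta$, the martingale $N$ must fall by $d(\delta)/2+cm_0\Delta-C\sqrt\Delta$ over an interval of some length $\Delta$. Its Hölder seminorm of order $1/3$ must then exceed $c(m_0\delta)^{1/3}-C$. This seminorm has bounded expectation by Kolmogorov's criterion, and $m_0\delta\ge\tau_0^{-1/16}$. Hence $1-\pi\lesssim\tau_0^\gamma$ on $\mathcal D$.

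*Case 3: all other $(T,k)$.* Let $\delta=\tau_0^{1/2}$. On $[T-\delta,T]\times[k-1,k+1]$ we have $|m|+J\lesssim\delta^{-1/2}$. The function $\pi^\delta=\mathbb P(\zeta>T-\delta\mid X_t=x)$ solves an equation of the form (14) there, with no boundary and a source bounded by $J$. By the interior Hölder estimate, its oscillation on $\mathcal D$ is $O((d(\tau_0)/\sqrt\delta)^{1/2})$. By (15) and the bound on the jump rate,
$$0\le\pi^\delta-\pi\lesssim\delta^\gamma+\sqrt\delta.$$

The oscillation bound is now proved. Letting $\tau_0\to0$ defines $\pi_*$, and taking $\tau_0=\tau$ gives the bound on $\pi-\pi_*$. The bound on $R$ was obtained in Case 1. Outside that case, $\tau|R|\lesssim\tau/T\le\tau^{3/4}$.

It remains to bound $\pi_*$ below. For a fixed small $\tau_0$, Cases 1 and 2 give $\pi_*\ge1/2$. In Case 3, $T\ge c$, and $m$ and $J$ are bounded on $[T/2,T]\times[k-1,k+1]$. Fix a small constant $\delta$ and start the reversed path from $(t,k)$, with $t$ close to $T$. With probability at least $1/2$, it has no jump and satisfies $|Y_{\tau'}-k|\le d(\tau')/2$ for all $\tau'\le\delta$. By the Markov property,
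$$\pi_*\ge\tfrac12\inf\{\pi(T-\delta,z):|z-k|\le d(\delta)/2\}.$$

Before time $T-\delta$ we have $b\le k-d(\delta)$. If $\nu=0$, then $k$ is bounded. The lower bound for the diffusion killed outside $(k-d(\delta),1)$ gives $p^0\ge c$ at these points, while $p\le C$.

If $\nu\ne0$, consider paths that stay within $d(\delta)$ of zero until a single jump during $[T/4,T/2]$. Require them to land within $d(\delta)/2$ of $k$ and then to stay within $d(\delta)$ of $k$. They give $p^0\ge c\nu(k)$, while $p\le C\nu(k)$. In both situations $\pi_*\ge c$. ∎

### A.4 Decomposition into European options

**Lemma 4.** *Let $r>0$, $k\le0$ and $u=E_2-E_1$. There is a positive measure $\mu$ on $(0,T)\times\mathbb R$ such that*
$$(A_2-A_1)(T,k)\ge\pi_*u(T,k)-\int|u|\,d\mu,\qquad \int\tau^{-\gamma/2}w\,d\mu\lesssim w(T,k).$$

*Proof. Step 1: local bounds.* Take $V$, $W$, $G$ and $b$ from model 1. For a small constant $\epsilon_0$, define two scales at $(t,x)$:
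$$\ell_0=\frac{\epsilon_0\sqrt\tau}{L(\tau)},\qquad \frac1\ell=\frac1{\ell_0}+\frac1{\epsilon_0}\Big(\frac{L(t)}{\sqrt t}+(1-\iota)\frac{|x|}t\Big).$$
On the rectangle $Q_{2\ell}$ centered at $(t,x)$, each of $t$, $\tau$, $\ell$ and $w$ varies by a bounded factor.

Apply (10) to $W$ at scale $\ell_0$. By (13), its source is bounded, and it has absolute value $r(1-W)$ when $\nu=0$. After decreasing $c_1$, Lemma 2 and Hölder's inequality give
$$\sup_{Q_\ell}G\lesssim\frac\Gamma{\ell_0},\qquad \ell^{-3}\int_{Q_\ell\cap\mathcal C}|G_x|\lesssim\Big(\frac{\ell_0}\ell\Big)^{3/4}\frac\Gamma{\ell_0^2}\le\frac\Gamma{\ell_0\ell}. \tag{17}$$

Next apply (10) to $\pi$ at scale $\ell$, and call its right side $\omega$. Always $\omega\lesssim1$. By Lemma 3, $\omega\lesssim\tau^\gamma$ when $|x-k|\le d(\tau)/4$. For all other $x$, $e^{-c_1(x-k)^2/(2\tau)}\lesssim\tau^\gamma$. Hence
$$\Gamma\omega\lesssim\Gamma_1:=\tau^\gamma e^{-c_1(x-k)^2/(2\tau)}+\tau\mathbf 1\{x\le k\text{ or }\iota=1\}. \tag{18}$$

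*Step 2: integration by parts.* The stopping time $\zeta\wedge T$ is admissible in model 2. With $H=e^{-rt}G$, Itô's formula for $e^{-rt}V(t,X_t)$ gives
$$e^{-k/2}(A_2-A_1)(T,k)\ge\int_0^T\!\!\int H\pi\,(a_2-a_1)p_2\,dx\,dt. \tag{19}$$
Let $v_i(t,x)=\mathbb E_i(1-e^{X_t-x})^+$ and $D^*=\partial_{xx}+\partial_x$. Then $D^*v_i=p_i$, and the forward equation is
$$\mathcal P_iv_i=0,\qquad \mathcal P_i\phi=\phi_t-a_iD^*\phi+\beta\phi_x-\nu*\phi+\bar\nu\phi. \tag{20}$$
The difference $v=v_2-v_1=e^{rt-x/2}u$ therefore satisfies $\mathcal P_1v=(a_2-a_1)p_2$. Applying $D$ to the pricing equation shows that $H$ solves the adjoint equation $\mathcal P_1^*H=0$ in $\mathcal C$. For $\psi$ supported in $\mathcal C$, it follows that
$$-\mathcal P_1^*(H\psi)=H\big(\psi_t+a_1\psi_{xx}+(\beta-a_1)\psi_x\big)+2(a_1H)_x\psi_x+\nu\star(H\psi)-\psi\,\nu\star H.$$

Take $\psi=\pi\,\chi((x-b(t))/\eta)$, where $\chi$ is smooth, vanishes near zero and equals one on $[1,\infty)$. Integrate by parts on a compact subinterval of $(0,T)$ and let $\eta\to0$. Step 1 justifies the limit. The derivatives of the cutoff leave a measure on the boundary with density $a_1H\pi_x$ with respect to $dt$.

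The term $\int H\pi v\,dx$ tends to zero as $t\downarrow0$, since $v\to0$ uniformly. As $t\uparrow T$, Lemma 2 shows that $G\,dx$, whose mass is at most one, gives mass tending to one to $\{|x-k|\le d(\tau)/2\}$. By Lemma 3, the term then tends to $e^{-rT}\pi_*v(T,k)$.

Multiplying by $e^{k/2}$ proves the first assertion, with
$$\mu=Ce^{(k-x)/2}\big(\mu_0+\nu\star G\,dx\,dt\big).$$
Here $\mu_0$ has density $G(|\pi_t|+|\pi_{xx}|+|\pi_x|)+|G_x\pi_x|$ in $\mathcal C$, and density $G|\pi_x|$ with respect to $dt$ on the boundary.

*Step 3: the mass of $\mu$.* The function $e^{y/2}\nu(y)$ is bounded and integrable, and $G$ vanishes for $x<k-C$. Hence
$$\int e^{(k-x)/2}w\,(\nu\star G)\,dx\lesssim\iota\,t^{1/4}.$$
The jump part of $\mu$ thus contributes $O(\iota T^{1/4})$, as required.

By (10), (17) and (18), $\mu_0(Q_\ell)\lesssim\ell^3\,\Gamma_1/(\ell_0\ell^2)$. This includes the boundary part. Averaging over the centers of the rectangles, it remains to prove that
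$$\int_0^T\!\!\int_{k-C}^\infty\tau^{-\gamma/2}\,\frac{\Gamma_1}{\ell_0\ell^2}\,e^{(k-x)/2}\,w\,dx\,dt\lesssim w(T,k). \tag{21}$$

For $k\le0$, we have
$$\frac{k^2}T-\frac{x^2}t\le\frac{2((x-k)^+)^2}\tau-\frac{\tau x^2}{2tT}.$$
For $x\le k$ this follows from $k^2\le x^2$. For $x>k$, write the left side as $(x-k)^2/\tau-(\tau x+t(x-k))^2/(t\tau T)$ and use $(y+z)^2\ge y^2/2-z^2$. Moreover,
$$\ell^{-2}e^{-\theta\tau x^2/(4tT)}\lesssim L(\tau)^2/\tau+L(t)^2/t.$$

Let $\theta\le c_1/8$, and suppose first that $\nu=0$. Divide the inner integral in (21) by $w(T,k)$. For $t\ge T/2$, we integrate the two terms of $\Gamma_1$ in $x$ and obtain the bound $CL(\tau)^3\tau^{\gamma/2-1}$. For $t\le T/2$, we integrate the remaining factor $e^{-\theta\tau x^2/(4tT)}$ and obtain $CT^{\gamma/2-1/4}L(t)^3t^{-3/4}$. Both bounds have time integrals bounded uniformly in $T$.

If $\nu\ne0$, the same computation handles the product of the Gaussian terms of $\Gamma_1$ and $w$. Each other product, multiplied by $e^{(k-x)/2}$, has $x$-integral $O(\tau^{\gamma+1/2}t^{1/4})$. Their contribution to (21) is at most a constant times
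$$\int_0^T\tau^{\gamma/2}L(\tau)\Big(\frac{L(\tau)^2}\tau+\frac{L(t)^2}t\Big)t^{1/4}dt\lesssim T^{1/4}\le w(T,k).\qquad∎$$

### A.5 Proofs of Proposition 1 and Corollary 1

By Lemma 1(iii), $\|u\|_\lambda<\infty$ for small $\theta$. Consider $k\le0$. If $r=0$, early exercise of a put has no value and $\Pi_i(T,k)=0$. If $r>0$, Lemma 4 and the inequality $e^{-\lambda\tau}\le(\lambda\tau)^{-\gamma/2}$ give
$$(\Pi_2-\Pi_1)(T,k)\ge-(1-\pi_*+C\lambda^{-\gamma/2})\,\|u\|_\lambda\,e^{\lambda T}w(T,k).$$
Since $\pi_*\ge c$, the factor in parentheses is at most $1-c/2$ for large $\lambda$. Interchanging the two models gives the opposite bound, and the change of numeraire treats $k>0$. This proves (8). The triangle inequality gives (9). ∎

For the corollary, let $k<0$ and $T\downarrow0$. Paths with no jump or with several jumps contribute $o(T)$ to the outer terms of (12). Hence
$$e^{k/2}A(T,k)/T\to\int(e^k-e^y)^+\nu(y)dy.$$
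This determines $\nu$ on the negative half-line, and calls determine it on the positive half-line. Two models with the same $A$ thus have the same $\nu$. By (9) they have the same $E$, and hence the same RND. Since $p>0$, equation (20) determines $a$. ∎

### A.6 Proof of Proposition 2

At most $n$ cells are occupied. Conditionally on the design, the true $a$ violates each constraint in (7) with probability at most $\delta/n$. This proves the coverage statement.

*Step 1: smoothness.* Let $a_1,a_2\in\mathcal A$. On the strip $[t_l/2,t_l]\times\mathbb R$, compute Hölder norms in the variables $(t/t_l,x/\sqrt{t_l})$. The function $e^{x/2}p_2$ solves a parabolic equation with coefficients of order $s-2$. By (20), $u$ solves one with coefficients of order $s$ and source $e^{x/2-rt}(a_2-a_1)p_2$. The nonlocal terms are convolutions with the integrable function $e^{y/2}\nu(y)$, so they preserve Hölder norms on strips.

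Starting from Lemma 1 and iterating the interior estimates, we get
$$|e^{x/2}p_2|_s\lesssim t_l^{-1/2},\qquad |u|_{s+2}\lesssim t_l^{1/2}.$$
If $\nu=0$, the estimates are local and carry an extra factor $e^{-cx^2/t_l}$. If $\nu\ne0$, then $|1/w|_{s+2}\lesssim t_l^{-1/4}L(t_l)^C$. In both cases, for small $\theta$, the function $\psi=e^{-\lambda t}u/w$ satisfies $|\psi|_{s+2}\le C$ on every strip.

Let $N=\sup|\psi|=\|u\|_\lambda$. By interpolation, the oscillation of $\psi$ on any cell is at most
$$CN\big(hN^{-1/(s+2)}\big)^{1/2}.$$

*Step 2: a cell on which the models differ.* Put $\eta=(1-\rho)/4$, and suppose $N\ge C_1h^{s+2}$ with $C_1$ large. After interchanging the models if necessary, choose $(t_0,k_0)$ with $\psi(t_0,k_0)\ge(1-\eta)N$. On its cell $I$, Step 1 gives $\psi\ge(1-2\eta)N$. By (8),
$$e^{-\lambda t}(A_2-A_1)/w\ge(1-2\eta-\rho)N=2\eta N\quad\text{on }I.$$
Let $B=t_0^{3/4}e^{-\alpha|k_0|}$. Then $(A_2-A_1)/\sigma\ge cN/B$ on $I$. Lemma 1(iii) gives $B\ge cN$. By A3,
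$$n\,\mathbb P(I)\ge cnh^3B^2\ge cC_1^2nh^{2s+7}\ge16\log n.$$

*Step 3: conclusion.* At most $n$ cells satisfy $n\mathbb P(I)\ge16\log n$. By Chernoff's bound, all of them have $n_I\ge n\mathbb P(I)/2$ with probability at least $1-1/n$. On this event, if $a_1,a_2\in\widehat{\mathcal A}$, the constraints on the cell of Step 2 yield
$$\frac NB\lesssim\Big(\frac{\log n}{nh^3B^2}\Big)^{1/2}.$$
Thus $N\lesssim h^{s+2}$ in every case.

For fixed $T$, the function $u(T,\cdot)$ is bounded in $C^{s+2}(\mathbb R)$ and has supremum $O(h^{s+2})$. Interpolation gives $\sup|u_{kk}(T,\cdot)|\lesssim h^s$, and (3) completes the proof. For European quotes the same argument applies with $\rho=0$. ∎

### A.7 Proof of Proposition 3

Let $a_0=1$. Choose a smooth function $\chi$ supported in $(-1,1)^2$ with $\chi_{xx}(0,0)=1$. Choose about $1/(2h)$ points $x_j\in[-2,-1]$, spaced $2h$ apart. For a small $\epsilon>0$, put
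$$\phi_j=\epsilon h^{s+2}\chi\Big(\frac{t-\bar T}{h^2},\frac{x-x_j}h\Big),\qquad a_j=1+\frac{\mathcal P_0\phi_j}{p_0+D^*\phi_j},$$
with $a_j=1$ for $|t-\bar T|\ge h^2$.

The density $p_0$ is a Gaussian density convolved with a compound Poisson law. It is smooth and positive. If $\nu\ne0$, then near $t=\bar T$ it is comparable to $\nu$ and its derivatives are $O(\nu)$. It follows that
$$|a_j-1|_s\lesssim\epsilon,\qquad |a_j-1|\lesssim\epsilon h^s\big(\mathbf 1_{|x-x_j|\le h}+\iota h^3\big).$$
So $a_j\in\mathcal A$ for small $\epsilon$. By uniqueness of bounded solutions of (20), $v_j=v_0+\phi_j$. Hence $p_j=p_0+D^*\phi_j$, and the densities $f_{j,\bar T}$ are at mutual distance at least $c\epsilon h^s$.

The prices $A_j$ and $A_0$ coincide for $T\le\bar T-h^2$. For later maturities, apply (19) in both directions, using the change of numeraire for calls. The densities are bounded, and Lemma 2 bounds the mass of $G\,dx=dW$ on $[x_j-h,x_j+h]$. We obtain
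$$|A_j-A_0|(T,k)\lesssim\epsilon h^{s+2}e^{-|k|/2}\Big(e^{-c(k-x_j)^2/h^2}+h^2\mathbf 1\{|k|\le C\text{ or }\iota=1\}\Big).$$
The same bound holds for $E_j-E_0=e^{k/2-rT}\phi_j$. This also covers puts when $r=0$ and calls when $q=0$.

For $T$ near $\bar T$, the ratio $g/\sigma^2$ is bounded if $\nu\ne0$ and is at most $Ce^{Ck^2}$ if $\nu=0$. For either type of quote, the Kullback–Leibler divergence between the samples under $a_j$ and $a_0$ is therefore at most
$$Cn\,\epsilon^2h^{2s+4}\,h^2\,h\lesssim\epsilon^2\log n.$$
The logarithm of the number of hypotheses is at least $c\log n$. For small $\epsilon$, Fano's inequality (Tsybakov (2009), Chapter 2) shows that no test can select the true hypothesis with error probability tending to zero. The separation $c\epsilon h^s$ gives the result. ∎
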